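# The Price of Reusing Randomness: Optimal Stewards from Reproducible Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an estimation algorithm uses $n$ random bits and returns a vector in $\mathbb{R}^d$ with $\ell_\infty$ error $\epsilon$. A *randomness steward* runs it on $k$ adaptively chosen inputs with far fewer than $nk$ random bits. Hoza and Klivans gave a steward with $n+O(k\log(d+1))$ bits and error $O(\epsilon d)$. They asked whether this many bits are necessary, and whether the error can be lowered to $O(\epsilon)$.

We show that the answers are yes and no, respectively, by determining the whole tradeoff. With constant failure probability and error $\alpha\epsilon$, $\alpha\ge 2$, each additional run costs $\Theta(\log(d+1)+d/\alpha^2)$ random bits, unless fresh randomness is cheaper. In particular, the best error attainable with $O(\log d)$ bits per run is $\Theta(\epsilon\sqrt{d/\log d})$, which is nearly a quadratic improvement. Both bounds come from reproducibility in learning. The steward, which does not run in polynomial time, rounds its answers with a randomly chosen foam. The lower bound tracks the probability that two seeds reproduce each other's answers.

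## 1 Introduction

Randomized estimators are often called many times by one program. If the inputs to these calls are fixed in advance, a single random string can serve all of them, and a union bound controls the failures. The argument breaks when inputs are chosen adaptively. Each answer reveals something about the random string, and a later input may be one on which that string fails. Hoza and Klivans [HK18], building on [IZ89, SZ99], formalized the problem as follows. Throughout, $\|\cdot\|$ is the $\ell_\infty$ norm and $\log$ has base 2.

**Definition 1.1 (Randomness Steward [HK18]).** A function $f:\{0,1\}^n\to\mathbb{R}^d$ is *$(\epsilon,\delta)$-concentrated at $\mu$* if $\Pr_X[\|f(X)-\mu\|>\epsilon]\le\delta$ for uniform $X$.

In each of $k$ rounds, an *owner* who has seen all earlier answers chooses a function $f_i$ that is $(\epsilon,\delta)$-concentrated at a hidden point $\mu_i$. The *steward* evaluates $f_i$ at one point and gives an answer $Y_i\in\mathbb{R}^d$. It is a *one-query $(\epsilon',\delta')$-steward* if, for every owner,
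$$\Pr\big[\max_i\|Y_i-\mu_i\|>\epsilon'\big]\le\delta'.$$
The steward may keep state. It is deterministic apart from a uniform seed, whose length $m$ is its *randomness complexity*.

We write $\alpha=\epsilon'/\epsilon$ for the growth in error. We write $N=\lfloor\delta2^n\rfloor$ for the number of points on which a concentrated function may misbehave. The owner designates $\mu_i$. For $\delta<1/2$, any other way of choosing among valid centers changes $\alpha$ by at most 2.

Fresh randomness gives $\alpha=1$, $\delta'=k\delta$ and $m=nk$. The main steward of [HK18] has $\alpha=O(d)$, $\delta'=k\delta+0.1$ and $m=n+O(k\log(d+1))$. The lower bound proved there is $n+\Omega(k)-\log(\delta'/\delta)$, which involves neither $d$ nor $\alpha$. Hoza and Klivans posed the construction of optimal stewards as an open problem and singled out two questions.

1. Must every one-query steward with $\delta'=O(k\delta)$ use $n+\Omega(k\log(d+1))$ random bits?
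2. Is there a one-query $(O(\epsilon),k\delta+0.1)$-steward that uses $n+O(k\log(d+1))$ random bits?

To our knowledge, both questions have remained open.

We approach them through *reproducibility*, introduced by Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] and now usually called replicability. A learner is reproducible if two runs with independent samples and shared coins are likely to have identical outputs. We treat the estimator's random string as the sample, and build on three ideas from that work.

**Reuse.** A reproducible answer says almost nothing about the sample, so the sample can be used again for adaptive queries. Applied directly, this requires the chance of disagreement to be about $1/k$ in each round, and the error then grows with $k$. We ask only that the answer fall in a short list that does not depend on the sample.

**Rounding.** To make a vector reproducible, [ILPS22] round it with a random foam [KORW12]. We show that foams give short lists even at scales where exact agreement is exponentially unlikely.

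**Continuity.** The lower bound of [ILPS22] moves the bias of a coin until the learner has no preferred output. Our owner moves $\mu$ until the seeds consistent with the transcript have no preferred answer.

### 1.1 Our Main Results

#### 1.1.1 Upper Bounds

**Theorem 1.2 (Theorem 3.1, Restated).** For all $\alpha\ge2$ and $\gamma\in(0,1/2]$, there is a one-query $(\alpha\epsilon,k\delta+\gamma)$-steward with randomness complexity
$$n+O\left(k\left(\log\frac{d+1}{\gamma}+\frac{d}{\alpha^2}\right)\right).$$

For constant $\gamma$ and $\alpha\le d$, the tradeoff in [HK18] costs $O((d/\alpha)\log\alpha)$ bits per round. At $\alpha=\sqrt d$, for example, we reduce the cost from $O(\sqrt d\log d)$ to $O(\log d)$.

The dependence on $d/\alpha^2$ is not available from counting the outputs of a fixed rounding map. Any map that moves points by at most $\alpha\epsilon$ takes $2^{\Omega(d/\alpha)}$ values on some ball of radius $\epsilon$ [VDPRV23]. We spend $O(\log(d+1))$ bits to select the map *after* the owner has chosen $f_i$. Most of the possible outputs then become unlikely.

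#### 1.1.2 The Price of Reuse

Our lower bound is stated in terms of
$$\kappa=\min\left\{\frac1{d+1},\ \exp\left(-\frac{2d}{(\alpha+2)^2}\right)\right\}.$$

**Theorem 1.3 (Theorem 4.1, Restated).** Let $k\ge2$, $\alpha\ge1$, $N\ge1$ and $0<\delta'\le1/2$. Every one-query $(\alpha\epsilon,\delta')$-steward satisfies
$$m\ \ge\ \log\frac N{\delta'}-4+(k-1)\log\frac{1}{\kappa+\frac{4\delta'}{(k-1)N}}.$$

The two theorems match.

**Corollary 1.4 (Corollary 4.4, Restated).** Let $k\ge32$, $\alpha\ge2$, $N\ge1$ and $2k\delta\le\delta'\le1/2$, and suppose $\delta'\ge(d+1)^{-O(1)}$. Put $\beta=\log(N/\delta')$, which is within 1 of $n-\log(\delta'/\delta)$. The optimal randomness complexity of a one-query $(\alpha\epsilon,\delta')$-steward is
$$\beta+\Theta\left(k\cdot\min\left\{\beta+\log k,\ \log(d+1)+\frac d{\alpha^2}\right\}\right).$$

The first term in the minimum is the cost of fresh randomness. Theorem 1.3 answers Question 1 affirmatively whenever $\log(d+1)\le n$. Some such restriction is necessary, since $nk$ bits always suffice. It answers Question 2 negatively: for $d\le n$, error $O(\epsilon)$ can require $n+\Omega(kd)$ bits.

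In Appendix A we show that the $k\log(d+1)$ term remains even when the steward makes exponentially many adaptive queries to each function.

**Related Work.** Saks and Zhou [SZ99] used random perturbation and rounding to reuse random bits. Hoza and Klivans combined a deterministic rounding rule with a version of the generator of [INW94]. Our steward keeps this architecture and changes the rounding rule. Lemma 3.2 is their generator, stated for trees whose branching is bounded on average.

The squared-cosine density comes from the study of parallel repetition and foams [Raz08, KORW12]. Its role as a Dirichlet eigenfunction appears in [AK09]. The connection between tilings and reproducible mean estimation is developed in [HIKLY24]. We form lists by enlarging the acceptance region of a rejection sampler, as Braverman and Rao do [BR11], and we reduce the number of foams by Newman's argument [New91].

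Topological bounds on list size and on the probability of a canonical output were proved for learning problems in [CMY23, DPVV23]. Lemma 4.3 is a version of those arguments with an additional fixed-point condition. Adversaries that repeatedly split the set of consistent seeds have been used against stewards [HK18] and against streaming algorithms [Sto23].

**Open Questions and Future Work.** The steward of [HK18] runs in polynomial time. Ours uses tables of size $2^{O(d\log(d+1))}/\gamma$, obtained by the probabilistic method, and we do not address whether it can be made efficient. Our bounds need not match when $\delta'$ is smaller than every inverse polynomial in $d$. What is the right dependence on $\delta'$ in that range? Finally, for stewards making $q$ queries per round, does the term $d/\alpha^2$ become $d/(q\alpha^2)$?

## 2 List-Reproducible Rounding

From now on we rescale so that $\epsilon=1$. In this section we construct the rounding maps used by the steward.

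**Definition 2.1 (List-Reproducible Rounding).** A family of maps $R_r:\mathbb{Z}^d\to\mathbb{Z}^d$, $r\in[M]$, is *$(a,L,p)$-list-reproducible* if the following hold.

1. $\|R_r(x)-x\|\le a$ for all $r$ and $x$.
2. There are sets $\Lambda_r(u)$ of size at most $L$ such that, for all $x,u\in\mathbb{Z}^d$ with $\|x-u\|\le1$,
$$\Pr_{r\in[M]}[R_r(x)\notin\Lambda_r(u)]\le p.$$

The list depends on $u$ and $r$, but not on $x$. It is used only in the analysis.

**Theorem 2.2 (Foams Are List-Reproducible).** For every integer $a\ge0$ and $p\in(0,1)$, there is an $(a,L,p)$-list-reproducible family in which $M$ is a power of two and
$$M=O\left(\frac{d\log(a+2)}{p}\right),\qquad L=O(p^{-3})\cdot e^{25d/(a+1)^2}.$$

Let $\theta=\pi/(2a+2)$. Define a probability distribution on $\mathbb{Z}$ by
$$\phi(t)=\frac{\cos^2(\theta t)}{a+1}\quad\text{for }|t|\le a,$$
and $\phi(t)=0$ otherwise. Put $\phi_z(t)=\phi(t-z)$ and $\psi=(\phi_{-1}+\phi_0+\phi_1)/3$. The support of $\psi$ is $\{-a-1,\dots,a+1\}$, and sums over $t$ in the next lemma range over this set.

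**Lemma 2.3 (Cost of a Shift).** For each $z\in\{-1,0,1\}$,
$$\sum_t\frac{\phi_z(t)^2}{\psi(t)}\le1+\frac{25}{(a+1)^2}.$$

*Proof.* Let $v_z=\sqrt{\phi_z}$. For $|t|\le a$ we have $v_0(t-1)+v_0(t+1)=2\cos\theta\cdot v_0(t)$. Multiplying by $v_0(t)$ and summing gives $\langle v_0,v_1\rangle=\cos\theta$. Hence $\|v_0-v_1\|_2^2=2-2\cos\theta\le\theta^2$, and so $\|v_z-v_{z'}\|_2\le|z-z'|\theta$.

For distinct $z,z'\in\{-1,0,1\}$ we have $(v_z+v_{z'})^2\le2(\phi_z+\phi_{z'})\le6\psi$ pointwise. By convexity,
$$\sum_t\frac{\phi_z^2}{\psi}-1=\sum_t\frac{(\phi_z-\psi)^2}{\psi}\le\frac13\sum_{z'}\sum_t\frac{(\phi_z-\phi_{z'})^2}{\psi}\le2\sum_{z'}\|v_z-v_{z'}\|_2^2\le10\theta^2.$$
Finally, $10\theta^2\le25/(a+1)^2$. $\square$

Let $\ell=2a+3$. We regard $\phi$ and $\psi$ as distributions on $\mathbb{Z}_\ell$, and write $\Phi$ and $\Psi$ for their $d$-fold products. For $c\in\mathbb{Z}_\ell^d$, let $\mathrm{lift}_x(c)$ be the unique integer point congruent to $c$ within distance $a+1$ of $x$. The following is a discrete form of the construction in [KORW12].

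> **Algorithm 1** $\mathtt{DiscreteFoam}(d,a)$
>
> Output: a map $R:\mathbb{Z}^d\to\mathbb{Z}^d$
>
> 1. For $t=1,2,\dots$, draw $c_t\in\mathbb{Z}_\ell^d$ and $h_t\in[0,1]$ uniformly and independently.
> 2. For each $x$, let $t(x)$ be the first $t$ with $h_t<\Phi(c_t-x)$.
> 3. Set $R(x)=\mathrm{lift}_x(c_{t(x)})$.

*Proof of Theorem 2.2.* **Distance:** Each stage accepts $x$ with probability $\ell^{-d}$. Thus $\mathbb{E}[t(x)]=\ell^d$, and $R(x)-x$ has law $\Phi$. In particular, $\|R(x)-x\|\le a$. If $\|x-u\|\le1$, it follows that $R(x)=\mathrm{lift}_u(c_{t(x)})$.

**Lists:** Put $b=\lceil6/p\rceil$, $B=e^{25d/(a+1)^2}$ and $L=\lceil b^3B\rceil$. Define
$$\Lambda(u)=\{\mathrm{lift}_u(c_t):\ t\le b\ell^d,\ \ h_t<bB\,\Psi(c_t-u)\},$$
and replace this set by $\emptyset$ if it has more than $L$ elements. Fix $x,u$ with $\|x-u\|\le1$. Then $R(x)\in\Lambda(u)$ unless one of the following occurs.

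1. $t(x)>b\ell^d$.
2. $\Phi(c_{t(x)}-x)/\Psi(c_{t(x)}-u)>bB$.
3. The set was replaced by $\emptyset$.

The ratio in the second event has expectation at most $B$, by Lemma 2.3 applied in each coordinate. Before replacement, the set has expected size at most $b\ell^d\cdot bB\ell^{-d}=b^2B$. By Markov's inequality, each event has probability at most $1/b$. Therefore $\Pr[R(x)\notin\Lambda(u)]\le p/2$.

**Number of maps:** Draw $M$ independent copies $(R_r,\Lambda_r)$. For a fixed pair $(x,u)$, a Chernoff bound shows that more than $pM$ copies fail with probability at most $e^{-pM/6}$. The construction commutes with translations by $\ell\mathbb{Z}^d$, so there are only $(3\ell)^d$ pairs to consider. Any $M>6d\ln(3\ell)/p$ therefore gives a valid family with positive probability. $\square$

## 3 A Steward from Foams

### 3.1 The Steward: An Overview

In each round the steward selects a rounding map with fresh bits and takes its query point from a pseudorandom generator. Usually the answer lies in a list of size $L$, so it reveals at most $\log L$ bits about the query. Occasionally it falls outside the list and reveals up to $O(d)$ bits. When $k$ is large, such rounds cannot be excluded. We show that they are spread thinly enough for the generator to absorb them.

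Write $\lfloor w\rceil$ for the vector with coordinates $\lfloor w_j+1/2\rfloor$. Note that $\|w-\mu\|\le1$ implies $\|\lfloor w\rceil-\lfloor\mu\rceil\|\le1$. By adding dummy rounds if necessary, we run the generator for $K=2^J$ rounds, where $k\le K<2k$.

> **Algorithm 2** $\mathtt{rSteward}_{\alpha,\gamma}$
>
> Parameters: $a=\min\{\lfloor\alpha-3/2\rfloor,\lceil\sqrt d\rceil\}$ and $p=\gamma/(8d^2)$; a fixed $(a,L,p)$-list-reproducible family from Theorem 2.2; the generator $G$ specified below
>
> 1. Draw a seed for $G$, and let $(X_1,\dots,X_K)$ be its output.
> 2. In round $i$, receive $f_i$ and draw a fresh uniform $r_i\in[M]$.
> 3. Answer $Y_i=R_{r_i}(\lfloor f_i(X_i)\rceil)$.

**Theorem 3.1 (Steward Upper Bound).** Let $\alpha\ge2$ and $\gamma\in(0,1/2]$. Then $\mathtt{rSteward}_{\alpha,\gamma}$ is a one-query $(\alpha,k\delta+\gamma)$-steward with randomness complexity
$$n+O\big(k(\log((d+1)/\gamma)+d/\alpha^2)\big).$$

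### 3.2 A Generator for Narrow Trees

A *block tree* is a rooted tree with all leaves at depth $K$, in which each internal node has a map from $\{0,1\}^n$ onto its children. A sequence of $K$ blocks determines a path to a leaf. The tree has *widths* $W_1,\dots,W_J$ if every node at a depth divisible by $2^j$ has at most $W_j$ descendants $2^j$ levels below it.

**Lemma 3.2 (after [INW94, HK18]).** For all $W_1,\dots,W_J\ge1$ and $\zeta\in(0,1/2)$, there is a generator with seed length
$$n+O\Big(\sum_{j=1}^J\log(KW_j/\zeta)\Big)$$
that has the following property. In every block tree with these widths, the leaf distributions under generated and uniform blocks are within statistical distance $\zeta$.

*Proof.* We use two standard facts [HLW06]. For all $s$ and $\lambda<1/2$, there is a regular multigraph on $\{0,1\}^s$ whose degree is a power of two bounded by $\mathrm{poly}(1/\lambda)$ and whose nontrivial normalized eigenvalues are at most $\lambda$ in absolute value. In such a graph, the probability that a random directed edge goes from $S$ to $S'$ is within $\lambda$ of the product of their densities.

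Let $G_0$ be the identity on $\{0,1\}^n$. Take such a graph on the seeds of $G_{j-1}$, with $\lambda_j=\zeta/(KW_j)$. A seed of $G_j$ is a directed edge $(x,x')$, and its output is $(G_{j-1}(x),G_{j-1}(x'))$. The generator $G_J$ has the claimed seed length.

Let $\Delta_j$ be the largest statistical error of $G_j$ over $2^j$ levels, starting from an internal node at a depth divisible by $2^j$. Then $\Delta_0=0$. Reaching a specified descendant under $G_j$ is an event of the form $\{x\in S,\ x'\in S'\}$, because the descendant determines the node halfway to it. Making $x$ and $x'$ independent therefore changes the distribution by at most $\lambda_jW_j$. Replacing the two halves by uniform blocks costs at most $2\Delta_{j-1}$ more. Thus $\Delta_j\le2\Delta_{j-1}+\zeta/K$, which gives $\Delta_J\le\zeta$. $\square$

For $0\le j\le J$, set
$$t_j=\frac{K^{3/4}2^{j/4}}{d},\qquad W_j=(L+2)^{2^j}\,3^{dt_j}.$$
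Algorithm 2 uses the generator of Lemma 3.2 with these widths and $\zeta=\gamma/2$.

### 3.3 Analysis of $\mathtt{rSteward}$ (Algorithm 2)

*Proof of Theorem 3.1.* By averaging, it suffices to consider a deterministic owner. In dummy rounds we let it submit $f\equiv0$ and $\mu=0$. A *level-$j$ window* is a set of rounds of the form $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[K]$.

**The tree:** Fix $r_1,\dots,r_K$. We define a block tree whose nodes are sequences of answers, with an extra symbol $\bot$. A node containing $\bot$ has one child, obtained by appending $\bot$. Any other node at depth $i-1$ determines the owner's next choice $(f_i,\mu_i)$. On block $X$, it acts as follows.

1. If $\|f_i(X)-\mu_i\|>1$, append $\bot$.
2. Otherwise compute $Y=R_{r_i}(\lfloor f_i(X)\rceil)$. Call the round *long* if $Y\notin\Lambda_{r_i}(\lfloor\mu_i\rceil)$. If, for some $j$, a level-$j$ window now contains more than $t_j$ long rounds, append $\bot$. Otherwise append $Y$.

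Given its starting node, a path through a level-$j$ window has the following description. For each round we record a position in the list, the word "long", or $\bot$. For each of the at most $t_j$ rounds marked "long", we also record $\lfloor f_i(X)\rceil-\lfloor\mu_i\rceil\in\{-1,0,1\}^d$. Hence the tree has widths $W_1,\dots,W_J$.

**Accuracy:** A path without $\bot$ coincides with the steward's interaction with the owner. On such a path, $\|Y_i-\mu_i\|\le a+1/2+1\le\alpha$ for all $i$.

**Failure rate:** First let all $X_i$ and $r_i$ be uniform and independent. Step 1 produces $\bot$ with total probability at most $k\delta$. Since $r_i$ is independent of $(f_i,\mu_i,X_i)$, round $i$ is long with probability at most $p$.

If $Z$ counts the long rounds in a level-$j$ window, then $\mathbb{E}[Z^2]\le2^j\,\mathbb{E}[Z]\le4^jp$. By Markov's inequality and a union bound over windows, Step 2 produces $\bot$ with probability at most
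$$\sum_{j=0}^J\frac K{2^j}\cdot\frac{4^jp}{t_j^2}=pd^2\sum_{j=0}^J\sqrt{\frac{2^j}{K}}\le4pd^2=\frac\gamma2.$$
Now apply Lemma 3.2 for each fixed $(r_1,\dots,r_K)$ and average. With generated blocks, the probability of $\bot$ is at most $k\delta+\gamma$.

**Randomness complexity:** The indices $r_i$ cost $k\log M$ bits. Since $\sum_j2^j=O(k)$ and $\sum_jdt_j=O(k)$, the generator costs
$$n+O\big(k\log(L+2)+\log K\cdot\log(K/\gamma)\big)$$
bits. Our choice of $a$ gives $d/(a+1)^2\le1+16d/\alpha^2$ and $a\le\lceil\sqrt d\rceil$. By Theorem 2.2, both $\log M$ and $\log(L+2)$ are $O(\log((d+1)/\gamma)+d/\alpha^2)$. Also $\log K\cdot\log(K/\gamma)=O(k\log(1/\gamma))$. Adding these terms proves the theorem. $\square$

## 4 Steward Lower Bound

We now show that both terms in the cost per round are necessary. Recall that $\kappa=\min\{1/(d+1),\,e^{-2d/(\alpha+2)^2}\}$.

**Theorem 4.1 (Steward Lower Bound).** Let $k\ge2$, $\alpha\ge1$, $N\ge1$ and $0<\delta'\le1/2$. Every one-query $(\alpha,\delta')$-steward with an $m$-bit seed satisfies
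$$2^m\ \ge\ \frac{N}{16\delta'}\left(\kappa+\frac{4\delta'}{(k-1)N}\right)^{-(k-1)}.$$

The proof reduces to the following limit on reproducibility, which we prove in Section 4.1.

**Lemma 4.2 (Accurate Answers Rarely Reproduce).** Let $A$ be a nonempty finite set, let $R_s:\mathbb{R}^d\to\mathbb{R}^d$ be arbitrary maps indexed by $s\in A$, and let $Z\subset\mathbb{R}^d$ be finite. Then there are a point $\mu$ at distance more than $\alpha$ from every point of $Z$, and a finitely supported distribution $\nu$ on $\{w:\|w-\mu\|\le1\}$, such that
$$\Pr\big[R_s(w)=R_{s'}(w')\ \text{ and }\ \|R_s(w)-\mu\|\le\alpha\big]\le\kappa.$$
Here $s,s'$ are uniform in $A$, the points $w,w'$ have law $\nu$, and all four are independent.

*Proof of Theorem 4.1.* We construct a deterministic owner round by round. A seed *fails* when it first gives an answer at distance more than $\alpha$ from the current center. After a failure the owner submits constant functions. Partition the seeds that have not failed after $i$ rounds according to their answers so far, and call the parts the *classes* at depth $i$. The owner can identify the current class from the transcript.

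**One round:** Consider a class $A$ at depth less than $k$. Each seed $s\in A$ determines the steward's state. It therefore determines the next query $X(s)$, and the map $R_s$ from the value received to the answer given.

Let $H\subseteq\{0,1\}^n$ consist of the $N$ points queried by the most seeds in $A$, with ties broken arbitrarily. Let $\eta_A$ be the fraction of $A$ whose query lies in $H$. Each point outside $H$ is queried by at most $\eta_A|A|/N$ seeds.

Apply Lemma 4.2 with $Z=\{R_s(0):s\in A\}$. Define $f$ to be $0$ on $H$, and draw its other values independently from $\nu$. Every such $f$ is $(1,\delta)$-concentrated at $\mu$, and every seed that queries $H$ fails.

We count the ordered pairs of seeds in $A$, including equal pairs, that remain in a common class. At most $\eta_A|A|^2/N$ pairs share a query outside $H$. Pairs with distinct queries outside $H$ receive independent values from $\nu$, so in expectation at most $\kappa|A|^2$ of them remain together. The owner can therefore choose $f$ so that the classes $A'$ into which $A$ splits satisfy
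$$\sum_{A'}|A'|^2\le\left(\kappa+\frac{\eta_A}N\right)|A|^2.\tag{1}$$

**Many rounds:** For a class $C$ at depth $k-1$ with ancestors $A_0,\dots,A_{k-2}$, define
$$\pi(C)=\prod_{i=0}^{k-2}\left(\kappa+\frac{\eta_{A_i}}N\right),\qquad\eta(C)=\sum_{i=0}^{k-2}\eta_{A_i}.$$
Induction using (1) gives
$$\sum_C\frac{|C|^2}{\pi(C)}\le4^m.\tag{2}$$
A seed fails at most once, and at most $\delta'2^m$ seeds fail. Summing over all classes at depths less than $k$, we obtain
$$\sum_A\eta_A|A|\le\delta'2^m.\tag{3}$$
In particular, $\sum_C\eta(C)|C|\le\delta'2^m$. So the classes with $\eta(C)>4\delta'$ contain at most a quarter of all seeds.

Call $C$ *good* if $\eta(C)\le4\delta'$ and some seed of $C$ survives round $k$. At least half of all seeds never fail, so the good classes contain at least $2^m/4$ seeds. By (2) and the AM–GM inequality,
$$\sum_{C\text{ good}}|C|^2\le4^m\left(\kappa+\frac{4\delta'}{(k-1)N}\right)^{k-1}.\tag{4}$$

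**The last round:** In a good class, some seed queries a point outside $H$ in round $k$. Each of the $N$ points of $H$ is then queried by at least one seed, so $\eta_C|C|\ge N$. By (3), there are at most $\delta'2^m/N$ good classes. The Cauchy–Schwarz inequality gives
$$\sum_{C\text{ good}}|C|^2\ge\frac{(2^m/4)^2}{\delta'2^m/N}=\frac{2^mN}{16\delta'}.$$
Comparing this with (4) proves the theorem. $\square$

### 4.1 Reproducibility Lemmas

The next lemma plays the role of the intermediate value theorem in the coin lower bound of [ILPS22]. The auxiliary variable $\sigma$ is needed only in Appendix A.

**Lemma 4.3 (No Preferred Answer).** Let $Q=\{\mu:\|\mu-c\|\le\alpha+2\}$ for some $c\in\mathbb{R}^d$. Let $\Sigma=[0,1]^t$ with $t\ge0$, and let $F:Q\times\Sigma\to\Sigma$ be continuous. Let $P_{\mu,\sigma}$ be a distribution on a fixed finite set $\mathcal Y\subset\mathbb{R}^d$ that depends continuously on $(\mu,\sigma)$. Then there is a pair $(\mu,\sigma)$ with $F(\mu,\sigma)=\sigma$ such that
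$$P_{\mu,\sigma}(y)\le\frac1{d+1}\quad\text{whenever }\|y-\mu\|\le\alpha.$$

*Proof.* Choose $y^*$ with $\|y^*-c\|<1$ that is not in the affine hull of any $d$ or fewer points of $\mathcal Y$. This is possible because the union of those hulls has measure zero. Writing $x_+=\max\{x,0\}$, define
$$\omega_y=(\alpha+1-\|y-\mu\|)_+\left(P_{\mu,\sigma}(y)-\frac1{d+1}\right)_+,\qquad V=\sum_y\omega_y(y-y^*).$$
These are continuous functions of $(\mu,\sigma)$, and at most $d$ of the weights $\omega_y$ are positive.

Let $\mathrm{clip}$ denote coordinatewise projection onto $Q$. By Brouwer's theorem, the map
$$(\mu,\sigma)\mapsto(\mathrm{clip}(\mu-V),F(\mu,\sigma))$$
has a fixed point. It suffices to show that all weights vanish there.

Suppose some weight is positive. If $\mu_j=c_j+\alpha+2$, then every $y$ of positive weight has $y_j>c_j+1>y^*_j$. Hence $V_j>0$, and the map decreases $\mu_j$, which is impossible. The opposite face is excluded in the same way. Thus $\mu$ is interior to $Q$, which forces $V=0$. But then $y^*$ is a convex combination of at most $d$ points of $\mathcal Y$, a contradiction. $\square$

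For $w\in\mathbb{Z}^d$, define
$$\nu_\mu(w)=\prod_{j=1}^d(1-|w_j-\mu_j|)_+.$$
This is the distribution obtained by rounding each coordinate of $\mu$ independently and without bias. It is continuous in $\mu$ and supported within distance 1 of $\mu$.

*Proof of Lemma 4.2.* We give one construction for each term in $\kappa$ and use whichever is better.

**The bound $1/(d+1)$:** Choose the cube $Q$ at distance more than $\alpha$ from $Z$. Let $P_\mu$ be the law of $R_s(w)$ for uniform $s$ and $w\sim\nu_\mu$. Only finitely many outputs occur as $\mu$ ranges over $Q$. Lemma 4.3 with $t=0$ gives a point $\mu$ for which
$$\sum_{y:\|y-\mu\|\le\alpha}P_\mu(y)^2\le\frac1{d+1}.$$
The left side is the probability in the statement, with $\nu=\nu_\mu$.

**The exponential bound:** Let $U\subset\mathbb{Z}^d$ be a box with $T$ points on each side, at distance more than $\alpha$ from $Z$. Let $U^+$ be $U$ enlarged by one step in every direction. For $\mu\in U$, take $\nu$ to be uniform on $\mu+\{-1,1\}^d$. Define $g_y(w)=\Pr_s[R_s(w)=y]$ for $w\in U^+$, and $g_y(w)=0$ elsewhere. The probability in the statement is
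$$\rho(\mu)=\sum_{y:\|y-\mu\|\le\alpha}\Big(\mathbb{E}_{z\in\{-1,1\}^d}\,g_y(\mu+z)\Big)^2.$$

Fix $y$, and let $I_y=\{w\in\mathbb{Z}^d:\|w-y\|\le\alpha+1\}$. This is a product of $d$ paths, each with at most $2\alpha+3$ vertices. Let $S_y$ be the tensor product of their adjacency matrices, each multiplied by $1/2$. If $\|\mu-y\|\le\alpha$, the expectation above equals $(S_yg_y)(\mu)$, with $g_y$ restricted to $I_y$.

The adjacency matrix of a path on $v$ vertices has operator norm $2\cos(\pi/(v+1))$. So $S_y$ has operator norm at most $\lambda^d$, where $\lambda=\cos(\pi/(2\alpha+4))$. Since $\sum_yg_y(w)^2\le1$ for each $w$,
$$\sum_{\mu\in U}\rho(\mu)\le\lambda^{2d}\sum_y\sum_{w\in U^+}g_y(w)^2\le\lambda^{2d}(T+2)^d.$$
Using $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$, we find a point $\mu\in U$ with
$$\rho(\mu)\le\left(1+\frac2T\right)^d\exp\left(-\frac{\pi^2d}{4(\alpha+2)^2}\right).$$
Because $\pi^2/4>2$, this is at most $e^{-2d/(\alpha+2)^2}$ for large $T$. $\square$

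### 4.2 The Optimal Tradeoff

**Corollary 4.4.** Let $k\ge32$, $\alpha\ge2$, $N\ge1$ and $0<\delta'\le1/2$. Put
$$\beta=\log(N/\delta'),\qquad h=\min\{\beta+\log k,\ \log(d+1)+d/\alpha^2\}.$$
Every one-query $(\alpha,\delta')$-steward uses $\beta+\Omega(kh)$ random bits. If also $\delta'\ge2k\delta$ and $\delta'\ge(d+1)^{-c}$, then $\beta+O_c(kh)$ bits suffice.

*Proof.* **Lower bound:** Let $\xi=4\delta'/((k-1)N)$ and $\tau=-\log(\kappa+\xi)$. Since $\beta\ge1$, we have $\xi\le2^{3-\beta-\log k}\le1/8$. Also $\kappa\le1/2$, so $\tau\ge1/2$. Moreover,
$$\log\frac1\kappa\ge\max\left\{\log(d+1),\frac d{2\alpha^2}\right\}\ge\frac13\left(\log(d+1)+\frac d{\alpha^2}\right).$$
Hence $\tau\ge\min\{\log(1/\kappa),\log(1/\xi)\}-1\ge h/3-4$. Together with $\tau\ge1/2$, this gives $\tau\ge h/27$. Theorem 4.1 now yields
$$m\ge\beta-4+(k-1)\tau\ge\beta+kh/54.$$

**Upper bound:** Let $n'=\lceil\log(2kN/\delta')\rceil$. Then $n'\le n$ and $n'\le\beta+\log k+2$. Restrict every $f_i$ to a fixed subcube of dimension $n'$. The restrictions are $(1,\delta'/(2k))$-concentrated. Fresh queries to this subcube cost $kn'$ bits. Alternatively, Theorem 3.1 with $\gamma=\delta'/2$ costs $n'+O_c(k(\log(d+1)+d/\alpha^2))$ bits. We use the cheaper option. $\square$

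We can now answer the two questions, taking $n$ and $k$ larger than a suitable constant.

**Question 1.** Suppose $\delta\ge2^{-n}$ and $\delta'\le\min\{Ck\delta,1/2\}$ for a constant $C$. Then $N\ge\delta2^{n-1}$, so $\beta\ge n-\log(2Ck)$. For every finite $\alpha$, the lower bound in Corollary 4.4 gives
$$m\ge n+\Omega\big(k\cdot\min\{n,\log(d+1)\}\big).$$

**Question 2.** Take $\delta=1/(10k)\ge2^{-n}$, so that $\delta'=k\delta+0.1=1/5$ and $\beta\ge n-\log(4k)$. For constant $\alpha$ and $d\le n$, we obtain $m\ge n+\Omega(kd)$. In the same setting with $d$ large, $n+O(k\log d)$ bits suffice if and only if $\alpha=\Omega(\sqrt{d/\log d})$.

## References

[AK09] N. Alon and B. Klartag. Economical toric spines via Cheeger's inequality. *Journal of Topology and Analysis*, 2009.

[BM09] B. Barak and M. Mahmoody-Ghidary. Merkle puzzles are optimal. *CRYPTO*, 2009.

[BR11] M. Braverman and A. Rao. Information equals amortized communication. *FOCS*, 2011.

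[CMY23] Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

[DPVV23] P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.

[HIKLY24] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628, 2024.

[HK18] W. M. Hoza and A. R. Klivans. Preserving randomness for adaptive algorithms. *RANDOM*, 2018.

[HLW06] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 2006.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell. Reproducibility in learning. *STOC*, 2022.

[INW94] R. Impagliazzo, N. Nisan, and A. Wigderson. Pseudorandomness for network algorithms. *STOC*, 1994.

[IZ89] R. Impagliazzo and D. Zuckerman. How to recycle random bits. *FOCS*, 1989.

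[KORW12] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes: optimal foams from computational hardness amplification. *Communications of the ACM*, 2012.

[New91] I. Newman. Private vs. common random bits in communication complexity. *Information Processing Letters*, 1991.

[Raz08] R. Raz. A counterexample to strong parallel repetition. *FOCS*, 2008.

[Sto23] M. Stoeckl. Streaming algorithms for the missing item finding problem. *SODA*, 2023.

[SZ99] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *Journal of Computer and System Sciences*, 1999.

[VDPRV23] J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding: near optimal bounds and a new neighborhood Sperner's lemma. Preprint, 2023.

## Appendix A: Stewards with Many Queries

A *$q$-query steward* may evaluate each $f_i$ at up to $q$ adaptively chosen points. The owner would again like to set $f_i$ to zero on the popular queries, much as heavy queries are treated in random-oracle arguments [BM09]. However, doing so changes which queries are popular, and so does moving $\mu$. Lemma 4.3 resolves both dependencies at once.

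**Theorem A.1.** Let $N\ge4q$ and $0<\delta'\le1/2$. For every finite $\alpha$, every $q$-query $(\alpha,\delta')$-steward satisfies
$$m\ge\log\frac{\lfloor N/q\rfloor}{\delta'}-2+(k-1)\log\frac1{\kappa_q},\qquad\text{where }\kappa_q=\frac1{d+1}+\frac{6q^2}N.$$

Thus each round costs $\Omega(\log(d+1))$ bits whenever $q^2\le N/(12(d+1))$.

*Proof.* We use classes as in the proof of Theorem 4.1.

**Choosing a function:** Fix a class $A$ at depth less than $k-1$, and a cube $Q$ as in Lemma 4.3. For $\mu\in Q$ and $\sigma:\{0,1\}^n\to[0,1]$, draw $f$ independently at each point. With probability $\sigma(x)$, the point $x$ is *spoiled* and $f(x)=0$. Otherwise $f(x)\sim\nu_\mu$.

Run the next round on $f$ with a uniform seed from $A$. Let $P_{\mu,\sigma}$ be the law of the answer, and let $p_{\mu,\sigma}(x)$ be the probability that $x$ is queried. Only finitely many functions $f$ can occur, and their probabilities are continuous in $(\mu,\sigma)$. So Lemma 4.3 applies with
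$$F(\mu,\sigma)(x)=\min\left\{1,\frac{N\,p_{\mu,\sigma}(x)}{2q}\right\}.$$
Fix the resulting pair, and write $p=p_{\mu,\sigma}$. Since $\sum_xp(x)\le q$, we have $\sum_x\sigma(x)\le N/2$. By Chebyshev's inequality, more than $N$ points are spoiled with probability at most $2/N$. Furthermore, $\sigma(x)<1$ implies $p(x)<2q/N$.

**Comparing two runs:** Let $(s,f)$ and $(s',f')$ be independent runs. By Lemma 4.3, they give the same answer within distance $\alpha$ of $\mu$ with probability at most $1/(d+1)$.

Let $f''$ agree with $f$ on the points queried in the first run, and with $f'$ elsewhere. Conditioned on the seeds and on the values seen in the first run, the unqueried values of $f$ and of $f'$ have the same product law. Hence $f''$ has the law of $f$ and is independent of $(s,s')$.

Seed $s$ behaves on $f''$ as it did on $f$. Seed $s'$ behaves on $f''$ as it did on $f'$, unless the two independent runs query a common point with $\sigma(x)<1$. This has probability at most
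$$\sum_{x:\sigma(x)<1}p(x)^2\le\frac{2q^2}N.$$
So two independent seeds, run on one random function, remain in a common class with probability at most $1/(d+1)+2q^2/N$. Conditioning on at most $N$ spoiled points, we find a concentrated function for which
$$\frac{\sum_{A'}|A'|^2}{|A|^2}\le\frac{1/(d+1)+2q^2/N}{1-2/N}\le\kappa_q.$$
The last step uses $N\ge4$. After $k-1$ rounds, the classes therefore satisfy $\sum_C|C|^2\le4^m\kappa_q^{k-1}$.

**The last round:** In each class $C$, select $\min\{|C|,\lfloor N/q\rfloor\}$ seeds. Set $f=0$ on the at most $N$ points that they query when every reply is zero. Set $f=\mu$ elsewhere, where $\mu$ is at distance more than $\alpha$ from all of their resulting answers. Every selected seed fails.

Thus at most $\delta'2^m/\lfloor N/q\rfloor$ classes contain a surviving seed, and together these classes hold at least $2^m/2$ seeds. By Cauchy–Schwarz,
$$4^m\kappa_q^{k-1}\ge\frac{2^m\lfloor N/q\rfloor}{4\delta'}.$$
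Taking logarithms completes the proof. $\square$
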